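# Random Starts for Non-convex M-estimators: Dimension Six Is Critical

Claude

*Autonomous unpublished manuscript*

**Abstract.** Redescending M-estimators are often computed by gradient descent from a random point of a large ball. The guarantees available under the gross error model instead require every initial value to succeed. We ask how many outliers a random start tolerates, for Gaussian covariates and losses such as Welsch's and Tukey's. In a ball of radius $r$, spurious local minima appear at a contamination ratio of order $r^{-2}$. We prove that in every dimension $p\ge6$ a random start tolerates a ratio of order $1/\log r$, with constants free of $p$ and failure probability exponentially small in $p$. This order is sharp. In every dimension $p\le5$, by contrast, a fraction $r^{-1/10}$ of outliers can trap nearly all initial values, although the M-estimator itself stays accurate. All results concern the empirical risk and a fixed step size.

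## 1 Introduction

Consider the regression model $y_i=\langle\theta_0,x_i\rangle+\epsilon_i$, $i=1,\dots,n$, with $x_i\in\mathbb R^p$. The pairs $(x_i,y_i)$ are i.i.d., and the noise follows the gross error model of Huber (1964),
$$\epsilon_i\mid x_i\ \sim\ (1-\delta)f_0+\delta\, g(\cdot\mid x_i).$$
Here $f_0$ is the idealized noise density, $g$ is an arbitrary outlier density, and $\delta$ is the contamination ratio. For a non-convex loss $\rho$, the M-estimator $\hat\theta_n$ solves
$$\text{Minimize: }\ \hat R_n(\theta):=\frac1n\sum_{i=1}^n\rho(y_i-\langle\theta,x_i\rangle),\qquad\text{subject to: }\ |\theta|\le r.\tag{1}$$

Zhang, Mei, Shi and Xu (2019) proved that (1) has a single stationary point when $\delta$ is small, so that gradient descent finds $\hat\theta_n$ from anywhere. For Welsch's loss their condition requires $\delta\le e^{-cr^2}$ when $r$ is large. Their experiments test a weaker property, namely whether gradient descent reaches the same point from twenty *random* initial values in the ball.

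This paper asks how much weaker that property is. Let $\delta^*(p,r)$ be the largest contamination ratio at which, for large $n$ and all $g$ and $\theta_0$, at least half of the initial values lead to $\hat\theta_n$. We obtain the following bounds, up to constants that depend on neither $p$ nor $r$.

| $p$ | 1 | 2 | 3 | 4 | 5 | $\ge6$ |
|---|---|---|---|---|---|---|
| $\delta^*$ is at least | $r^{-2}$ | $r^{-2}$ | $r^{-3/2}$ | $r^{-1}$ | $r^{-1/2}$ | $1/\log r$ |
| $\delta^*$ is at most | $r^{-2}$ | $r^{-3/2}$ | $r^{-1}$ | $r^{-1/2}$ | $r^{-1/10}$ | $1/\log r$ |

There are three contributions. First, we determine the order of $\delta^*$ for all $p\ge6$. At a given $\delta$, a random start can search a ball of radius $e^{c/\delta}$, whereas a prescribed start can be trapped at radius $C\delta^{-1/2}$. Second, we show that this exponential gain is absent in every dimension below six. Third, we give a method for analyzing gradient descent on a landscape that has adversarial local minima, without locating them. The exact exponents for $2\le p\le5$ remain open.

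#### Related works

Loh (2017) and Mei, Bai and Montanari (2018) established uniqueness of stationary points for non-convex M-estimators, locally and in a fixed ball respectively. Zhang et al. (2019), the closest work to ours, extended the second approach to outliers that depend on the covariates. Montanari and Saeed (2026) describe the local minima of Tukey regression for $n$ proportional to $p$, with noise independent of the covariates. These arguments work by excluding spurious minima, so they cannot cover $\delta\gg r^{-2}$ in our model.

Traps can also be avoided by changing the algorithm. Hammouda, Ndaoud and Seghouane (2024) start the Welsch estimator at the least absolute deviation fit, which tolerates a constant fraction of outliers. Jin, Liu, Ge and Jordan (2018) smooth away shallow minima by injecting noise. Our negative results concern plain gradient descent. For the statistical and computational limits of estimation in this model, see Diakonikolas, Gao, Kane, Pensia and Xie (2026).

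Random initialization is known to avoid strict saddles (Lee, Simchowitz, Jordan and Recht, 2016), to solve phase retrieval (Chen, Chi, Fan and Ma, 2019), and to avoid poor critical points of certain shallow networks (Ibragimov, Jentzen and Riekert, 2022). We know of no earlier result on its worst-case tolerance to outliers in (1), or on a critical dimension for that tolerance.

We borrow two ideas from analysis. Estimating a vector field along trajectories by its integral and a bound on compression is standard for rough flows (Aizenman, 1978; Crippa and De Lellis, 2008). Discarding phases after expanding an even power is the majorant argument of Hardy and Littlewood (1935).

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $B(w,T)$ for a closed ball, and $\mathrm{vol}_T$ for its volume. The letter $Z$ denotes a standard normal variable. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they and the constants in $O(\cdot)$ and $\asymp$ depend only on $\rho$, $L$ and $\sigma$ below.

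**Organization.** Section 2 gives the setting and treats $p\le5$. Section 3 treats $p\ge6$. Section 4 specializes to Welsch's loss, and Section 5 concludes. The Appendix contains the proofs.

## 2 Random starts in the low-dimensional regime

We begin with the assumptions and a benchmark, both of which apply in every dimension. Let $\psi=\rho'$.

**Assumption 1.**

**(a)** The loss $\rho$ is even and not constant, $\psi\ge0$ on $[0,\infty)$, and $\psi'$ is Lipschitz. Almost everywhere, $|\psi(z)|+|\psi'(z)|+|\psi''(z)|\le L(1+|z|)^{-5}$.

**(b)** $x_i\sim N(0,I_p)$, $f_0=N(0,\sigma^2)$ with $\sigma>0$, and $|\theta_0|\le r/3$.

**(c)** $\delta\le\delta_0$ and $r\ge r_0$, for a small constant $\delta_0$ and a large constant $r_0$.

Part (a) holds for Welsch's loss and for Tukey's bisquare loss. For any step size $0<\eta\le1/(4L)$, we study
$$\theta(j+1)=\theta(j)-\eta\nabla\hat R_n(\theta(j)),$$
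where $\theta(0)$ is uniform on $B(0,r)$ and independent of the data. We write $\mathbf P_0$ for probability over $\theta(0)$ with the data fixed. A run *succeeds* if $\theta(j)\to\hat\theta_n$. It is *trapped* if $|\theta(j)-\theta_0|\ge\sqrt r/2$ for all $j$. We do not project the iterates, but projecting onto $B(0,3r)$ would change none of the results.

Let $R=\mathbf E\hat R_n$ be the population risk. The data enter only through the following version of the uniform convergence theorem of Mei et al. (2018).

**Lemma 1.** *Let $0<\nu<1$ and $n\ge Cr^8p\log(2n/\nu)$. Under Assumption 1, for every $g$, the following event $\mathcal E$ has probability at least $1-\nu$:*

**(a)** $\|n^{-1}\sum_ix_ix_i^T\|\le2$;

**(b)** $|\nabla\hat R_n-\nabla R|\le r^{-4}$ *and* $\|\nabla^2\hat R_n-\nabla^2R\|\le r^{-4}$ *throughout* $B(\theta_0,4r)$.

The benchmark describes what is possible without randomization.

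**Theorem 1.** *Under Assumption 1, in every dimension, the following hold on $\mathcal E$.*

**(a)** *Problem (1) has a unique solution, and $|\hat\theta_n-\theta_0|\le C(\delta+r^{-4})$. Every run started within distance $\min\{2r,c\delta^{-1/2}\}$ of $\theta_0$ succeeds. In particular, every start in $B(0,r)$ succeeds if $\delta\le cr^{-2}$.*

**(b)** *Let $\delta\ge Cr^{-2}$. For each prescribed start in $B(0,r)$, there are $\theta_0$ and $g$ such that the run is trapped and $\hat R_n$ has a local minimizer within distance one of the start.*

The next theorem shows that, up to dimension five, a random start improves on this by at most a power of $r$, and the tolerance stays polynomially small.

**Theorem 2.** *Let Assumption 1 hold. In (b) and (c), fix $0<\nu<1$ and let $r$ be large enough in terms of $\nu$.*

**(a)** *If $3\le p\le5$, then for all $\theta_0$ and $g$, on $\mathcal E$,*
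$$\mathbf P_0(\text{the run does not succeed})\le C\delta^2r^{6-p}.$$

**(b)** *If $p\le4$ and $\delta\ge C(\nu r)^{-(5-p)/2}$, there are $\theta_0$ and $g$ such that $\mathbf P_0(\text{trapped})\ge1-\nu$ on $\mathcal E$.*

**(c)** *The conclusion of (b) also holds if $p=5$ and $\delta\ge r^{-1/10}$.*

We make three comments. First, these are failures of optimization only, because $\hat\theta_n$ is still accurate by Theorem 1(a). Second, the outliers in (b) are simple: they are shifted by a multiple of $|x_i|$. The parameters that fit one such outlier form a hyperplane nearly tangent to a fixed sphere around $\theta_0$, and together these hyperplanes create a closed barrier. Third, that barrier is too weak when $p=5$. There the outliers first gather the trajectories onto finitely many rays, and then block each ray with a small well.

## 3 Random starts in dimension six and above

Put $k=\rho(\infty)-\rho$ and $w=\theta-\theta_0$. The population risk splits as
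$$R(\theta_0+w)=\rho(\infty)-(1-\delta)F(|w|)-\delta G(w),\tag{2}$$
where
$$F(t)=\mathbf E\,k\big(\sqrt{\sigma^2+t^2}\,Z\big),\qquad G(w)=\mathbf E_g\,k(\epsilon-\langle w,X\rangle).$$
At distance $T$ from $\theta_0$, the Hessian of the clean term has size $T^{-3}$. The Hessian of $G$ can have size one there, so pointwise comparison is of little use. The following lemma compares the two on average.

Let $T$ range over the powers of two in $[2,4r]$, and set
$$\mathcal A_T=\{T/2\le|w|<T\},\qquad H(w)=\|\nabla^2G(w)\|+\frac{|\nabla G(w)|}{|w|},\qquad q=2\max\{1,\lfloor p/7\rfloor\}.$$

**Lemma 2.** *Under Assumption 1, for every $g$,*
$$\sum_TT^3\Big(\frac1{\mathrm{vol}_T}\int_{\mathcal A_T}H^q\Big)^{1/q}\le C\Lambda,\qquad\Lambda=\begin{cases}r^{(6-p)/2},&3\le p\le5,\\ \log r,&p\ge6.\end{cases}$$

This leads to our main result.

**Theorem 3.** *Let Assumption 1 hold and $p\ge6$.*

**(a)** *For all $\theta_0$ and $g$, on $\mathcal E$,*
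$$\mathbf P_0(\text{the run does not succeed})\le(C\delta\log r)^q.$$
*In particular, this probability is at most $e^{-p}$ if $\delta\le c/\log r$.*

**(b)** *Fix $0<\nu<1$ and let $r$ be large enough in terms of $\nu$. If $\delta\ge C/(\nu\log r)$, there are $\theta_0$ and $g$ such that $\mathbf P_0(\text{trapped})\ge1-\nu$ on $\mathcal E$.*

First, in the whole range $r^{-2}\ll\delta\ll1/\log r$ the outliers can create local minima, but the basins of all these minima occupy an exponentially small part of the ball.

Second, the number six has an informal explanation. Far from $\theta_0$, a redescending loss sees only those clean observations whose covariates are nearly orthogonal to $w$. Spoiling observations according to their direction therefore perturbs the risk by an average over great spheres. This averaging gains $(p-2)/2$ derivatives in $L^2$ (Strichartz, 1981). Two derivatives are needed to keep trajectories from bunching together, and $(p-2)/2\ge2$ means $p\ge6$.

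Third, the logarithm appears because the same outliers can bend a trajectory by an angle of order $\delta$ at each of $\log r$ scales.

## 4 Example

Consider the loss $\rho_\alpha(z)=(1-e^{-\alpha z^2/2})/\alpha$ of Dennis and Welsch (1978), with $x_i\sim N(0,\tau^2I_p)$. The substitution $(x,y,\theta)\mapsto(x/\tau,\sqrt\alpha\,y,\sqrt\alpha\,\tau\theta)$ gives our setting with loss $\rho_1$, noise variance $\alpha\sigma^2$, step size $\eta\tau^2$ and radius $\tilde r=\sqrt\alpha\,\tau r$. Theorems 1–3 then read as follows.

**Corollary 1.** *Fix $\alpha\sigma^2$, and let the rescaled problem satisfy Assumption 1 and the step size condition. On $\mathcal E$:*

**(a)** *All starts succeed if $\tilde r\le c\delta^{-1/2}$. Any prescribed start can be trapped if $\tilde r\ge C\delta^{-1/2}$.*

**(b)** *For $p\le5$, half of all starts can be trapped if $\tilde r\ge\delta^{-10}$.*

**(c)** *For $p\ge6$, all but a fraction $e^{-p}$ of the starts succeed if $\tilde r\le e^{c/\delta}$. Half of them can be trapped if $\tilde r\ge e^{C/\delta}$.*

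Fixing $\alpha\sigma^2$ fixes the efficiency at the Gaussian model. Then $\tilde r$ is proportional to $\tau r/\sigma$, the largest signal-to-noise ratio that the search allows for.

## 5 Conclusions

Uniqueness of the stationary point and success from a random start have very different tolerances to outliers. The first is of order $r^{-2}$. The second is of order $1/\log r$ exactly when $p\ge6$, and is polynomially small otherwise. We have not determined the exponents for $2\le p\le5$, optimized the factor $r^8$ in the sample size, or treated non-Gaussian designs.

## 6 Appendix

**Proof of Lemma 1.** Fix $\theta$ and a unit vector $e$. Whatever $g$ is, the variables $\psi(y-\langle\theta,x\rangle)\langle e,x\rangle$ and $\psi'(y-\langle\theta,x\rangle)\langle e,x\rangle^2$ have sub-exponential norm at most $C$. By Bernstein's inequality, their sample means deviate by more than $r^{-4}/4$ with probability at most $2\exp(-cnr^{-8})$.

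Apply Markov's inequality to $n^{-1}\sum_i(1+|x_i|^3)$. With probability at least $1-\nu/3$, the gradients and Hessians of $\hat R_n$ and $R$ are $Cp^{3/2}/\nu$-Lipschitz. Take a net of $B(\theta_0,4r)$ with mesh $c\nu r^{-4}p^{-3/2}$, and a $1/4$-net of the unit sphere. There are at most $(2n/\nu)^{Cp}$ pairs of net points, so a union bound gives (b). The same argument for $\langle e,x\rangle^2$ gives (a). ∎

The remaining proofs use the following description of the clean term.

**Lemma 3.** *We have $F'(t)=-ta(t)$, where*
$$a(t)\asymp(1+t)^{-3},\qquad \frac{ta'(t)}{a(t)}=-3+O\big((1+t)^{-2}\big),\qquad F(t)\asymp(1+t)^{-1}.$$
*The Hessian of $-F(|w|)$ has tangential eigenvalue $a$ and radial eigenvalue $a+ta'$. Both lie in $[-L,L]$.*

*Proof.* Let $s=\sqrt{\sigma^2+t^2}$ and let $\phi$ be the standard normal density. Differentiation gives $a(t)=s^{-3}I(s)$, where $I(s)=\int z\psi(z)\phi(z/s)\,dz$. The function $I$ is increasing and bounded, and $I(\sigma)>0$. Also $I'(s)=s^{-3}\int z^3\psi(z)\phi(z/s)\,dz=O(s^{-3})$. This proves the first two estimates, and integration from $t$ to $\infty$ gives the third. The Hessian has the form $\mathbf E[\psi'(\cdot)XX^T]$, so its norm is at most $L$. ∎

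From now on we work on $\mathcal E$. Write $t=|w|$, $w_j=\theta(j)-\theta_0$ and $t_j=|w_j|$. A superscript $+$ denotes the value after one step. By (2), one step is
$$\Psi(w)=(1-\beta(t))\,w-\eta\,\xi(w),\tag{3}$$
where
$$\beta=\eta(1-\delta)a\le\tfrac14,\qquad\xi=-\delta\nabla G+\nabla\hat R_n-\nabla R.$$
On $B(0,4r)$, both $|\xi|$ and $\|\nabla\xi\|$ are at most $d:=L\delta+r^{-4}$. By Lemma 1(a), $|\nabla\hat R_n|\le\sqrt2L$ and $\|\nabla^2\hat R_n\|\le2L$ everywhere. Hence every step is shorter than $1/2$, and $\Psi$ is an injective $C^1$ map with invertible derivative.

**Proof of Theorem 1.** *Part (a).* By Lemma 3 and the smallness of $d$, there is a constant $t_*\le1$ such that $\nabla^2\hat R_n\succeq\frac14a(0)I$ for $|w|\le t_*$. On that ball $\Psi$ has Lipschitz constant at most $1-\eta a(0)/4$, and $|\Psi(0)|\le\eta d$. So $\Psi$ is a contraction of the ball into itself. Its fixed point $\hat w$ minimizes the risk there and satisfies $|\hat w|\le4d/a(0)$.

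Since $0\le G\le k(0)$, for $t_*\le t\le2r$ we have
$$\hat R_n(\theta_0+w)-\hat R_n(\theta_0)\ge(1-\delta)\big(F(0)-F(t_*)\big)-\delta k(0)-2r^{-3}>0.$$
Thus $\hat\theta_n=\theta_0+\hat w$. If $t_*\le t\le\min\{2r,c\delta^{-1/2}\}$, then $ta(t)\ge4d$, and (3) gives $t^+\le t-\eta d$. The run therefore reaches the small ball. We take $\delta_0$ so small that this covers all $t\le1$.

*Part (b).* Choose $\theta_0$ so that $w^*=\theta(0)-\theta_0$ has norm at least $r/3$. Let $g=N(\langle w^*,x\rangle,\sigma^2)$, so that $G(w)=F(|w-w^*|)$. On $B(w^*,1)$,
$$\nabla\hat R_n=\delta\,a(|w-w^*|)(w-w^*)+O(r^{-2}).$$
Hence $|w^+-w^*|\le(1-c\eta\delta)|w-w^*|+C\eta r^{-2}\le1$. The gradient points outward on the boundary of this ball, so the ball also contains a local minimizer. ∎

**Proof of Lemma 2.** Let $\|\cdot\|_{q,T}$ be the $L^q$ norm for the uniform law on $B(0,T)$. Note that $q$ is even and $p\le7q$. Since $k\in L^1$ and $k,k'''\in L^2$, the Fourier transform $\hat k$ is bounded and $\int(1+\lambda^2)|\hat k|<\infty$. For $l\in\{1,2\}$ and a unit vector $e$, Fourier inversion gives
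$$\partial_e^lG(w)=\frac1{2\pi}\int\hat k(\lambda)(-\mathrm i\lambda)^l\Phi_\lambda(w)\,d\lambda,\qquad\Phi_\lambda(w)=\mathbf E_g\big[\langle e,X\rangle^l\exp\{\mathrm i\lambda(\epsilon-\langle w,X\rangle)\}\big].\tag{4}$$

Let $W\sim N(0,T^2I_p/p)$. Expand $|\Phi_\lambda(W)|^q$ using $q$ independent copies of $(X,\epsilon)$, integrate over $W$, and then take absolute values. The outliers occur only in factors of modulus one, so
$$\mathbf E|\Phi_\lambda(W)|^q\le\mathbf E\Big[\prod_{i=1}^q|\langle e,X_i\rangle|^l\ \exp\Big(-\frac{\lambda^2T^2}{2p}\Big|\sum_{i=1}^q(-1)^iX_i\Big|^2\Big)\Big].$$
The exponential factor has mean $(1+q\lambda^2T^2/p)^{-p/2}$. After tilting by this factor, $(X_1,\dots,X_q)$ is centered Gaussian with covariance at most the identity. By the AM–GM inequality, the product has tilted mean at most $\mathbf E(\chi_q^2/q)^{lq/2}\le3^q$.

The ball $B(0,T)$ contains a cube of side $2T/\sqrt p$, so its uniform density is at most $3^p$ times the density of $W$. The norms $|\nabla G|$ and $\|\nabla^2G\|$ are at most twice the maximum of $|\partial_e^lG|$ over a $1/4$-net of at most $9^p$ directions. After taking $q$th roots, the factors $3^p$ and $9^p$ become constants. Minkowski's inequality in (4) now gives
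$$\|\nabla^lG\|_{q,T}\le C\int|\hat k(\lambda)|\,|\lambda|^l\,(1+|\lambda|T)^{-p/q}\,d\lambda.\tag{5}$$

*Case $p\ge7$.* Here $p/q\ge7/2$, so (5) is at most $CT^{-l-1}$. Each of the $O(\log r)$ terms in the lemma is bounded.

*Case $3\le p\le5$.* By (5), the term with index $T$ is at most
$$CT\int|\hat k(\lambda)|(1+|\lambda|T)^{2-p/2}d\lambda\le CT^{(6-p)/2}.$$
These terms sum to $O(r^{(6-p)/2})$.

*Case $p=6$.* The bound (5) still gives $\|\nabla G\|_{2,T}\le CT^{-2}$, which handles the gradient part of $H$. For the Hessian we avoid Minkowski's inequality. With $l=2$, the computation above applied to two frequencies gives
$$\big|\mathbf E\,\Phi_\lambda(W)\overline{\Phi_\mu(W)}\big|\le C\big(1+T^2(\lambda^2+\mu^2)\big)^{-3}.$$
Square (4) and take $T=4r$. This yields
$$\int_{B(0,4r)}\|\nabla^2G\|^2\le C\iint\frac{|\hat k(\lambda)\hat k(\mu)|\,\lambda^2\mu^2}{(r^{-2}+\lambda^2+\mu^2)^3}\,d\lambda\,d\mu\le C\iint\frac{|\hat k(\lambda)\hat k(\mu)|}{r^{-2}+\lambda^2+\mu^2}\,d\lambda\,d\mu\le C\log r.$$
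Since $\mathrm{vol}_T\asymp T^6$, the Hessian contributes at most $C\sum_T(\int_{\mathcal A_T}\|\nabla^2G\|^2)^{1/2}$. The shells are disjoint, so the Cauchy–Schwarz inequality bounds this by $C\log r$. ∎

**Proof of Theorems 2(a) and 3(a).** We stop a run once it has accumulated a fixed amount of perturbation. Until then it compresses volume about as much as a clean run does, which allows us to apply Lemma 2 along it. Put
$$h(w)=\eta\big(\|\nabla\xi(w)\|+|\xi(w)|/t\big).$$
Let $j^*$ be the first $j$ such that $t_j<1$ or $\sum_{i<j}h(w_i)>1/20$.

*Step 1: time spent in a shell.* If $1\le t\le2r$, then $h(w)\le2\eta d\le1/20$, and (3) gives
$$|\log(t^+/t)-\log(1-\beta(t))|\le2h(w).$$
By induction, for $i\le j\le j^*$,
$$\Big|\log\frac{t_j}{t_i}-\sum_{l=i}^{j-1}\log(1-\beta(t_l))\Big|\le\frac15,\qquad t_j\le e^{1/5}\,\frac{4r}3\le2r.\tag{6}$$
Between any two visits to $\mathcal A_T$ before $j^*$, the sum of the $\beta(t_l)$ is therefore at most $\log2+1/5$. Each visit contributes at least $c\eta T^{-3}$ to such a sum. So there are at most $CT^3/\eta$ visits. Summing over $T$ gives
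$$j^*\le Cr^3/\eta,\qquad\sum_{j<j^*}\beta(t_j)\,t_j^{-2}\le C.\tag{7}$$

*Step 2: compression.* The derivative of $w\mapsto(1-\beta(t))w$ is symmetric. Its eigenvalues are $1-\beta$, with multiplicity $p-1$, and $1-\beta-t\beta'$. All lie in $[3/4,5/4]$. By Lemma 3, for $t\ge1$,
$$\log(1-\beta-t\beta')\ge-2\log(1-\beta)-C\beta t^{-2}.$$
The matrix $\eta\nabla\xi$ is symmetric with norm at most $h$. Weyl's inequality gives
$$\log\det\nabla\Psi(w)\ge(p-3)\log(1-\beta)-C\beta t^{-2}-2p\,h(w).$$
Sum along the run and use (6), (7) and $p\ge3$. For $j<j^*$, the $j$-fold iterate satisfies
$$\det\nabla\Psi^j(w_0)\ge C^{-p}(t_j/t_0)^{p-3}.$$
As $\Psi^j$ is injective, we may change variables. On $\mathcal A_T$, the measure $\mathbf P_0(w_j\in\cdot\,,\ j<j^*)$ has density at most
$$\frac{C^p(r/T)^{p-3}}{\mathrm{vol}_r}=\frac{C^p(T/r)^3}{\mathrm{vol}_T}.\tag{8}$$

*Step 3: accumulated perturbation.* Let $S_T=\eta\sum_{j<j^*}H(w_j)\mathbf 1\{w_j\in\mathcal A_T\}$. Apply Hölder's inequality over the visits to $\mathcal A_T$, and then (7) and (8):
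$$\mathbf E_0S_T^q\le\eta^q\Big(\frac{CT^3}\eta\Big)^{q-1}\cdot\frac{Cr^3}\eta\cdot\frac{C^p(T/r)^3}{\mathrm{vol}_T}\int_{\mathcal A_T}H^q\le\frac{(CT^3)^q}{\mathrm{vol}_T}\int_{\mathcal A_T}H^q.$$
The last step uses $p\le7q$. By Minkowski's inequality and Lemma 2, $\sum_TS_T$ has $L^q(\mathbf P_0)$ norm at most $C\Lambda$.

If $t_{j^*}<1$, the run succeeds by Theorem 1(a). Otherwise,
$$\frac1{20}<\sum_{j<j^*}h(w_j)\le\delta\sum_TS_T+2\eta r^{-4}j^*\le\delta\sum_TS_T+\frac Cr,$$
so $\delta\sum_TS_T>1/40$. By Markov's inequality this has probability at most $(C\delta\Lambda)^q$. ∎

**Proof of Theorem 2(b).** Let $\theta_0=0$, $D=\nu r$ and $g=N(D|x|,\sigma^2)$. Then $\mathbf P_0(t_0\ge D)\ge1-\nu$. The function
$$\psi_\sigma(z):=(\psi*f_0)(z)=\int_0^\infty\psi(y)\{f_0(z-y)-f_0(z+y)\}\,dy$$
satisfies $0<\psi_\sigma(z)\le C(1+z)^{-3}$ for $z>0$. The function $G$ is radial, and
$$\partial_tG=\mathbf E\big[|X|\,\zeta\,\psi_\sigma\big(|X|(D-t\zeta)\big)\big],$$
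where $\zeta$ is a coordinate of a uniform unit vector, independent of $|X|$.

Let $D-2\le t\le D-1$. The integrand is nonnegative when $\zeta\ge0$. On the event $\{\zeta\ge1-1/D,\ 1\le|X|\le2\}$, the argument of $\psi_\sigma$ lies in $[1,6]$. This event has probability at least $cD^{-(p-1)/2}$. The part with $\zeta<0$ is at least $-C\,\mathbf E[|X|(1+D|X|)^{-3}]\ge-CD^{-2}$, because $|X|$ has a bounded density. Hence
$$\partial_t\hat R_n\le CD^{-2}-c\delta D^{-(p-1)/2}<0.$$
A step from this annulus therefore increases $t$. Steps are shorter than $1/2$, so a run with $t_0\ge D$ has $t_j\ge D-2$ for all $j$. ∎

The last two proofs mix outliers of two kinds.

* A *well* at $w^*$ is $g=N(\langle w^*,x\rangle,\sigma^2)$. It gives $G(w)=F(|w-w^*|)$.
* *Thinning* by a function $0\le b\le1$ is $g=b(x)f_0+(1-b(x))N(\mu,\sigma^2)$. It gives
$$G_b(w):=\mathbf E[b(X)k_\sigma(\langle w,X\rangle)],\qquad k_\sigma=k*f_0,$$
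plus a remainder. We take $\mu$ so large that the gradient of the remainder is at most $r^{-4}$ on $B(0,4r)$.

Thinning by $b=0$ discards unused outlier mass. Mixing $g$ with $f_0$ lowers the effective ratio, so it suffices to treat the smallest $\delta$ in each statement.

**Proof of Theorem 3(b).** Let $\theta_0=-re_1/3$, where $e_1$ is the first basis vector, and let $D=\sqrt r$. Write $w=(u,w')$ with $u\in\mathbb R$, and $s=|w'|$. The first coordinate of $\theta(0)/r$ has a symmetric unimodal density, which is at most $3$ on $[-1/2,-1/6]$. Hence $|u_0|\ge\nu r/6$ with probability at least $1-\nu$. The construction is symmetric in $u$, so assume $u_0\ge\nu r/6$.

Give weight $1/4$ to each of the wells at $\pm De_1$. Give weight $1/2$ to thinning by
$$b(x)=\int_0^1\exp\{-(v^{-2}-1)\langle e_1,x\rangle^2/2\}\,dv.$$
A Gaussian change of variable gives $G_b(w)=\int_0^1vF(t_v)\,dv$, where $t_v=\sqrt{v^2u^2+s^2}$. Put $t_\pm=|w\mp De_1|$. Up to an error of norm at most $2r^{-4}$, the empirical gradient is $(A_1u,A_2w')$, where
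$$\begin{aligned}A_1&=(1-\delta)a(t)+\frac\delta2\int_0^1v^3a(t_v)\,dv+\frac\delta4\sum_\pm\Big(1\mp\frac Du\Big)a(t_\pm),\\ A_2&=(1-\delta)a(t)+\frac\delta2\int_0^1v\,a(t_v)\,dv+\frac\delta4\sum_\pm a(t_\pm).\end{aligned}$$

*The run is drawn to the axis.* Consider the region $u\ge2D$, $s\ge2$, $t\le2r$. There $t_v\ge vt$ and $t_\pm\ge t/2$, so $A_1\asymp t^{-3}$. By Lemma 3, $a$ decreases on $[D,\infty)$, so $a(t_+)\ge a(t_-)$. For $v\le s/(2t)$ we have $t_v\le2s$. Therefore
$$A_2-A_1\ge\frac\delta2\int_0^{s/(2t)}v(1-v^2)\,a(t_v)\,dv\ge\frac{c\delta}{t^2s}.$$
Including the error, $u^+=(1-\eta A_1')u$ and $s^+\le(1-\eta A_2')s$, with $|A_i'-A_i|\le r^{-4}$. Since $r^{-4}=o(\delta r^{-3})$, the same two estimates hold for $A_1'$ and $A_2'-A_1'$. So $u$ and $s$ decrease, and
$$\frac{s^+}{u^+}\le\frac su\big(1-\eta(A_2'-A_1')\big)\le\frac su-c\eta\delta t^{-3}\le\frac su-c\delta\log\frac u{u^+}.$$
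Up to and including the first exit from the region, it follows that
$$c\delta\log(u_0/u_j)\le s_0/u_0\le6/\nu.$$
For $\delta=C/(\nu\log r)$ with $C$ large, this gives $u_j\ge u_0r^{-1/4}\ge2D$. The run can thus leave the region only by entering the cylinder
$$\mathcal C=\{D-2\le u\le3r/2,\ s\le2\}.$$
If $s_0<2$, it starts there.

*The cylinder is invariant.* In $\mathcal C$ we have $A_2\ge cr^{-3}$, so $s^+\le(1-\eta A_2)s+2\eta r^{-4}\le2$. If $u\ge2D$, then $u$ decreases. If $u\le D-1$, the well at $De_1$ contributes at most $-c\delta$ to $A_1u$, and all other terms are $O(D^{-2})=o(\delta)$. Then $u$ increases. Steps are shorter than $1/2$, so $\mathcal C$ is invariant and the run is trapped. ∎

**Proof of Theorem 2(c).** In this proof constants may depend on $\nu$, and $o(1)$ refers to $r\to\infty$, uniformly in $\eta$. Write $w=t\omega$ with $\omega\in\mathbb S^4$. Set $\theta_0=0$ and
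$$\delta=r^{-1/10},\quad N=r^{2/9},\quad K=\delta\sqrt N=r^{1/90},\quad D=\frac{\nu r}{16},\quad b(x)=\frac12+\frac18\sum_{i=1}^4\cos\frac{N\langle e_i,x\rangle}{|x|}.$$

*Step 1: the effect of thinning by $b$.* Let $f$ be smooth and homogeneous of degree zero, and let $\bar f(\omega)$ be its mean over the unit sphere of $\omega^\perp$. Write $X=Z\omega+X_\perp$ and expand $f(X)$ to second order in $Z$. The linear term has mean zero against $k_\sigma(tZ)$. The remainder is at most $C\|f\|_{C^2(\mathbb S^4)}Z^2/|X_\perp|^2$. Since $\mathbf E|X_\perp|^{-2}=1/2$ and $\mathbf E[Z^2k_\sigma(tZ)]\le Ct^{-3}$,
$$G_f(t\omega)=F(t)\bar f(\omega)+O\big(\|f\|_{C^2(\mathbb S^4)}\,t^{-3}\big).$$
The maps $f\mapsto G_f$ and $f\mapsto\bar f$ commute with rotations. Apply this estimate to the derivatives of $b$ along rotations, whose $C^2$ norms are $O(N^3)=O(r)$. For $D/2\le t\le r$, the tangential part of $\nabla G_b$ is then
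$$t^{-1}F(t)\nabla\bar b(\omega)+O(r^{-3}).\tag{9}$$
The radial part is $-\mathbf E[b(X)Z\psi_\sigma(tZ)]$, which lies in $[-ta(t),0]$.

On the unit sphere of $\omega^\perp$, the $i$th coordinate is distributed as $v_i\zeta$, where $v_i=\sqrt{1-\omega_i^2}$ and $\zeta$ has the semicircle law on $[-1,1]$. We have $\mathbf E\cos(y\zeta)=2J_1(y)/y$, with $J_1$ the Bessel function. Its classical asymptotic expansion begins $J_1(y)\sim\sqrt{2/(\pi y)}\cos(y-3\pi/4)$ and may be differentiated. It gives $\bar b=\frac12+N^{-3/2}U$, where
$$U=(8\pi)^{-1/2}\sum_{i=1}^4v_i^{-3/2}\cos\varphi_i+U_1,\qquad\varphi_i=Nv_i-\frac{3\pi}4.\tag{10}$$
On compact subsets of $\Omega=\{\omega:\omega_1\cdots\omega_5\ne0\}$, the derivatives of $U_1$ of order $l\le2$ are $O(N^{l-1})$. The functions $v_1,\dots,v_4$ are coordinates on each component of $\Omega$.

*Step 2: the wells.* Fix a compact set $\Omega_1\subset\Omega$ of uniform probability at least $1-\nu/4$, and a compact neighborhood $\Omega_2\subset\Omega$ of it. The points of $\Omega_2$ with $\varphi\in2\pi\mathbb Z^4$ are $c/N$-separated. Near each one, in the coordinates $\varphi$, the function $U$ is within $O(1/N)$ in $C^2$ of a sum of cosines with constant coefficients of order one.

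Each such point is therefore within $O(N^{-2})$ of a critical point $\omega^*$ of $U$. Moreover, for a constant $\kappa>0$, the spherical Hessian satisfies
$$-CN^2I\preceq\nabla^2U(\omega)\preceq-cN^2I\qquad\text{for }|\omega-\omega^*|\le\kappa/N.\tag{11}$$
Let $\mathcal W$ be the set of these critical points. It is $c/N$-separated, so it has $O(N^4)$ elements. For each $\omega^*\in\mathcal W$, separation also gives
$$\sum_{\omega'\in\mathcal W\setminus\{\omega^*\}}|\omega'-\omega^*|^{-2}=O(N^4).\tag{12}$$
Let $m=r^{-2}\log r$, and choose $g$ so that, apart from the thinning remainder,
$$\delta G=\frac\delta2G_b+m\sum_{\omega^*\in\mathcal W}F(|w-D\omega^*|).$$
This is possible because $mN^4=r^{-10/9}\log r=o(\delta)$.

*Step 3: the angular recursion.* We consider two situations.

1. If $2D\le t\le r$, let $V=-\nabla\hat R_n$.
2. If $D/2\le t\le r$ and $|\omega-\omega^*|\le1/r$, let $V$ be $-\nabla\hat R_n$ with the term of the well at $D\omega^*$ removed.

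In both, the wells contribute $O(mN^4r^{-2})=O(r^{-3})$ to $V$. In the second this follows from (12) and $|w-D\omega'|\ge cD|\omega'-\omega^*|$.

For $\omega$ in a fixed compact subset of $\Omega$, Step 1 now shows that $|V|=O(r^{-2})$ and that the radial part of $V$ is at most $-cr^{-2}$. The step $w\mapsto w+\eta V$ thus lowers $t$ by an amount of order $\eta r^{-2}$. By (9), it changes the direction to
$$\omega^+=\omega+\gamma\Big(N^{-2}\nabla U(\omega)+O\Big(\frac1{Kr}\Big)\Big),\qquad\gamma=\frac{\eta KF(t)}{2t^2}\asymp\eta Kr^{-3}.\tag{13}$$
If $|\omega-\omega^*|\le\kappa/N$, then (11) gives
$$|\omega^+-\omega^*|\le(1-c\gamma)|\omega-\omega^*|+\frac{C\gamma}{Kr}.\tag{14}$$
So this step preserves every cap around $\omega^*$ with radius in $[1/r,\kappa/N]$. These statements remain true for step sizes up to $2\eta$.

*Step 4: most runs enter a cap.* Let $\omega^0$ be the initial direction. With probability at least $1-\nu/2$, we have $t_0\ge8D$ and $\omega^0\in\Omega_1$. Let $M(\omega)$ be the Gram matrix of $\nabla v_1,\dots,\nabla v_4$, which is positive definite. By (10) and (13),
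$$\varphi^+=\varphi-\gamma\Big((8\pi)^{-1/2}M(\omega)\big(v_i^{-3/2}\sin\varphi_i\big)_{i\le4}+o(1)\Big).$$
Fix $S>0$. While the sum of the $\gamma$'s is at most $S$, the direction moves by $O(S/N)$ and $t$ moves by $O(Sr/K)$. By Gronwall's inequality, the iterates of $\varphi$ follow the solution of
$$\dot\varphi=-(8\pi)^{-1/2}M(\omega^0)\big(v_i(\omega^0)^{-3/2}\sin\varphi_i\big)_{i\le4}\tag{15}$$
up to time $S$, with an error $o(1)$ that is uniform in the start.

Equation (15) is gradient ascent on the torus $\mathbb T^4$, in a constant metric, for a positive combination of the $\cos\varphi_i$. All its critical points are nondegenerate, and $0$ is the only local maximum. By the stable manifold theorem, almost every solution converges to $0$.

Fix a small constant $\kappa'>0$. Let $O_S\subset\Omega\times\mathbb T^4$ consist of the pairs of a direction and an initial phase for which the solution comes strictly within $\kappa'$ of $0$ before time $S$. These sets are open and increase to a set of full measure. Fix $S$ so that $O_S$ has uniform probability greater than $1-\nu/4$.

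By the Riemann–Lebesgue lemma in the coordinates $v$, the law of $(\omega^0,\varphi(\omega^0)\bmod2\pi)$ converges weakly to the uniform law on $\mathbb S^4\times\mathbb T^4$. Since $O_S$ is open, this pair lies in $O_S$ with probability at least $1-\nu/4$ for large $r$. If $\kappa'$ is small compared with $\kappa$, it follows that with probability at least $1-\nu$ some iterate has $t\ge4D$ and $|\omega-\omega^*|\le\kappa/N$ for some $\omega^*\in\mathcal W$.

*Step 5: capture.* While $t$ falls from $4D$ to $3D$, the $\gamma$'s add up to at least $cK$. By (14), the first iterate with $t\le3D$ satisfies
$$|\omega-\omega^*|\le e^{-cK}+C/(Kr)\le1/r.$$
With $u=\langle w,\omega^*\rangle$, that iterate lies in
$$\mathcal C=\{t\omega:\ |\omega-\omega^*|\le1/r,\ D-2\le u\le3D\}.$$
It remains to show that $\mathcal C$ is invariant. Take $V$ as in the second situation of Step 3, and put $\lambda=\eta m\,a(|w-D\omega^*|)\le1/4$. The full step is
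$$w^+=(1-\lambda)\Big(w+\frac\eta{1-\lambda}V\Big)+\lambda D\omega^*.$$
By (14), the point in parentheses lies in the convex cone $\{|\omega-\omega^*|\le1/r\}$. So does $D\omega^*$, and hence so does $w^+$.

Finally, $u^+-u=\eta\langle V,\omega^*\rangle+\lambda(D-u)$, where $-Cr^{-2}\le\langle V,\omega^*\rangle<0$. If $u\ge D$, then $u$ decreases. If $u\le D-1$, then $|w-D\omega^*|\le3$, so $\lambda\ge c\eta r^{-2}\log r$ and $u$ increases. Steps are shorter than $1/2$, so $\mathcal C$ is invariant and the run is trapped. ∎

## References

Aizenman, M. (1978). A sufficient condition for the avoidance of sets by measure preserving flows in $\mathbb R^n$. *Duke Math. J.* 45.

Chen, Y., Chi, Y., Fan, J. and Ma, C. (2019). Gradient descent with random initialization: fast global convergence for nonconvex phase retrieval. *Math. Program.* 176.

Crippa, G. and De Lellis, C. (2008). Estimates and regularity results for the DiPerna–Lions flow. *J. Reine Angew. Math.* 616.

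Dennis, J. E. and Welsch, R. E. (1978). Techniques for nonlinear least squares and robust regression. *Comm. Statist. Simulation Comput.* 7.

Diakonikolas, I., Gao, C., Kane, D. M., Pensia, A. and Xie, D. (2026). Robust regression with adaptive contamination in response: optimal rates and computational barriers. arXiv:2604.04228.

Hammouda, I., Ndaoud, M. and Seghouane, A.-K. (2024). Robust regression under adversarial contamination: theory and algorithms for the Welsch estimator. arXiv:2412.19183.

Hardy, G. H. and Littlewood, J. E. (1935). Notes on the theory of series (XIX): a problem concerning majorants of Fourier series. *Quart. J. Math.* 6.

Huber, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* 35.

Ibragimov, S., Jentzen, A. and Riekert, A. (2022). Convergence to good non-optimal critical points in the training of neural networks. arXiv:2212.13111.

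Jin, C., Liu, L. T., Ge, R. and Jordan, M. I. (2018). On the local minima of the empirical risk. arXiv:1803.09357.

Lee, J. D., Simchowitz, M., Jordan, M. I. and Recht, B. (2016). Gradient descent only converges to minimizers. *Conference on Learning Theory*.

Loh, P.-L. (2017). Statistical consistency and asymptotic normality for high-dimensional robust M-estimators. *Ann. Statist.* 45.

Mei, S., Bai, Y. and Montanari, A. (2018). The landscape of empirical risk for nonconvex losses. *Ann. Statist.* 46.

Montanari, A. and Saeed, B. (2026). Topological trivialization in non-convex empirical risk minimization. arXiv:2602.14969.

Strichartz, R. S. (1981). $L^p$ estimates for Radon transforms in Euclidean and non-Euclidean spaces. *Duke Math. J.* 48.

Zhang, R., Mei, Y., Shi, J. and Xu, H. (2019). Robustness and tractability for non-convex M-estimators. arXiv:1906.02272.
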